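\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\alg}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\bf Average Message Complexity of the Naimi--Trehel Algorithm\\
under Subpolynomial Contention\\
(An Entropy Analysis of Path Reversal)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual exclusion algorithm of Naimi and Trehel uses $H_{n-1}$ messages per request on $n$ nodes, in the stationary regime and when the nodes served are independent and uniform. Once requests overlap, the order of service depends on the tree and on the delays, and this analysis no longer applies. We determine the leading term for concurrent executions. Let each request come from a uniformly random idle node. Let an adaptive adversary choose the initial tree, the request times and all delays, provided that each request overlaps at most $n^{o(1)}$ others. Then $t$ requests use $(1+o(1))\,t\ln n$ messages, in mean and in probability, as $n$ and $t/n$ tend to infinity. For Poisson arrivals with bounded delays and offered load $n^{o(1)}$, we prove the same upper bound on the mean with no assumption on overlaps. The main tool is an inequality valid for every random request sequence and every positive reference distribution: path reversal costs at most $1+\varepsilon$ per nat of information, plus $O_\varepsilon(1)$ times the sum of the relative entropy of the sequence, its length and a start-up term.
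\end{abstract}

\section{Introduction}

In the \emph{mutual exclusion problem}, $n$ nodes which communicate by messages compete for a \emph{critical section} (\emph{CS}) that only one of them may occupy at a time. The algorithm $\alg$ of Naimi and Trehel \cite{nta,tn} solves it in a complete network with a token and a dynamic rooted tree. The same tree is used by Li and Hudak \cite{lh} to locate pages in a shared virtual memory.

Each node $v$ keeps a pointer $\mathit{Last}(v)$. Initially this is its parent in a tree $T_0$, and the root, whose pointer is \emph{nil}, has the token. A node is \emph{busy} from the issue of a request until it leaves the \emph{CS}, and \emph{idle} otherwise. There are two rules.
\begin{itemize}
\item An idle node $x$ issues a request. If $\mathit{Last}(x)$ is \emph{nil}, then $x$ has the token and enters the \emph{CS}. Otherwise it sends $\mathit{Req}(x)$ to $\mathit{Last}(x)$, sets $\mathit{Last}(x)$ to \emph{nil}, and waits for the token.
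\item A node $v$ receives $\mathit{Req}(x)$. If $\mathit{Last}(v)$ is not \emph{nil}, the message is forwarded there. Otherwise the message \emph{stops}, and $v$ sends the token to $x$, at once if $v$ is idle and on leaving the \emph{CS} if it is busy. In all cases $\mathit{Last}(v)$ is immediately set to $x$.
\end{itemize}
A request which runs alone thus performs a \emph{path reversal}: all proper ancestors of $x$ become children of $x$.

Ginat, Sleator and Tarjan \cite{gst} proved that the amortized cost of path reversal is at most $\lg n$, and that this is tight.\footnote{We write $\lg$ and $\ln$ for logarithms to the bases $2$ and $e$, and $H_n=1+1/2+\cdots+1/n$. Entropies $H(\cdot)$ are measured in nats.} Naimi, Trehel and Arnold \cite{nta} obtained the average $H_{n-1}=\ln n+O(1)$ for the number of messages. Lavault \cite{la}, whose paper is our starting point, studied this average through generating functions, and considered the waiting time when requests arrive at Poisson times and queue for the token. Giorgetti \cite{gi} found the stationary distribution for independent nonuniform requests.

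All these message counts treat the successive reversals as independent draws. This is correct when requests do not overlap, that is, when there is no conflict for the algorithm to resolve. When they do overlap, an execution is still equivalent to a sequence of reversals, but the order of that sequence is decided by a race along the tree itself. The tree no longer follows the Markov chain whose stationary law gives $H_{n-1}$. Load can change the cost of a tree-based algorithm completely: that of Raymond \cite{ra} drops from logarithmic to about four messages at saturation. For concurrent executions of $\alg$ we know of no earlier average-case upper bound below the worst-case value $\lg n$, and of no lower bound which grows with $n$.

The present paper gives the leading term. Suppose that requesters are uniform among the idle nodes, and that an adversary controls all timing, with each request overlapping at most $K$ requests. We prove (Theorem~\ref{th:main}) that, from every initial tree, the number $M$ of messages used by $t$ requests satisfies
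\[
\E\,|M-t\ln n|\;\le\;\varepsilon\, t\ln n+c_\varepsilon\,(t\ln 2K+n\ln n)\qquad\text{for every }\varepsilon>0 .
\]
The upper bound comes from a general inequality between cost and entropy (Theorem~\ref{th:entropy}), which assumes neither independence nor stationarity. The lower bound needs a different argument, because the opposite inequality is false: giving up about one nat of entropy per request can lower the cost of a reversal from $\ln n$ to $3$ (Proposition~\ref{pr:cheap}).

Our method reads an execution both forwards and backwards in time. A counting identity compares the two readings, and shows that the ratios of successive subtree masses along the reversed paths are equidistributed. Controlling local statistics by relative entropy is an idea of Guo, Papanicolaou and Varadhan \cite{gpv}, and the use of both directions of time is in the spirit of Lyons and Zheng \cite{lz}. Mizgerd \cite{mi} recently bounded the finite-time cost of the transposition rule for lists, under independent requests, by an entropy argument which also avoids mixing. The potential $\Psi$ below is that of \cite{gst}, and identity (\ref{eq:back}) is the time reversal associated with the stationary laws of \cite{gi,nta}.

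Section 2 introduces the two codings and the combinatorial identities. Section 3 proves the entropy inequality. Section 4 treats adversarial timing, and Section 5 treats Poisson arrivals. The Appendix reduces concurrent executions to sequences of reversals.

\section{Path reversal and its two codings}

\subsection{Definitions and notations}

Trees are rooted and unordered, and a node counts as its own ancestor. We write $J[v]$ for the subtree of $J$ at $v$. If $c$ is a child of the root, $J-c$ is $J$ with $J[c]$ deleted. The reversal $\varphi_xJ$ makes $x$ the root and all its other ancestors its children. Its \emph{cost} is the depth of $x$ in $J$.

Fix a set $V$ of $n\ge2$ nodes, a tree $T_0$ on $V$, and a positive probability distribution $p$ on $V$. The \emph{mass} $s(J)$ of a tree is the sum of $p$ over its nodes. Let $X=(x_1,\dots,x_t)$ be a random sequence of nodes with an \emph{arbitrary} law $Q$, let $T_j=\varphi_{x_j}T_{j-1}$, and let $C$ be the total cost. Put
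\[
N=C+t,\qquad \Nb=\E N,\qquad L=\sum_{j=1}^t\ln\frac1{p(x_j)},\qquad \Lambda=\sum_{v\in V}\ln\frac1{p(v)}\;\ge\; n\ln n .
\]
The relative entropy of $Q$ with respect to $p^{\otimes t}$ is $\Delta=\E L-H(X)$, and we set
\[
B=\Delta+t+\Lambda .
\]
A quantity is \emph{negligible} if, for every $\varepsilon>0$, its absolute value is at most $\varepsilon\Nb+c_\varepsilon B$, where $c_\varepsilon$ does not depend on $n,p,t,T_0,Q$. For example $t$, $n$ and $(\Nb B)^{1/2}$ are negligible. We write $\approx$ for equality up to a negligible quantity.

Consider a reversal at $x$ in a tree $T$, along the path $a_0,\dots,a_d=x$ from the root. It makes $d+1$ \emph{visits}, one to each $a_i$; those with $i<d$ are \emph{proper}. There are $N$ visits in all. With visit $i$ we associate
\[
J_i=T[a_i],\qquad J_i^*=\varphi_xJ_i .
\]
A proper visit has the \emph{piece} $P_i=J_i-a_{i+1}$ and the \emph{ratio} $\rho=s(J_{i+1})/s(J_i)$. The last visit has ratio $\rho=0$. The tree $J_i^*$ is $T[x]$ with $P_i,\dots,P_{d-1}$ hung from its root. Hence
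\[
J^*_0=\varphi_xT,\qquad J_{i+1}^*=J_i^*-a_i,\qquad J_d^*=J_d .
\]
The symbol $\sum_{\rm vis}$ denotes a sum over all $N$ visits; in such sums we drop the index $i$.

\subsection{The forward and backward codings}

The \emph{options} of a tree $J$ are the children $c$ of its root, with masses $s(J[c])$, and the option \emph{stop}, whose mass is that of the root node. A \emph{draw} in $J$ selects an option with probability proportional to its mass.

Given $T$, the node $x$ is coded by one option in each of $J_0,\dots,J_d$, namely $a_1,\dots,a_d$, \emph{stop}. These are the \emph{forward choices}. Successive draws produce them with probability $p(x)$.

Given $\varphi_xT$, the tree $T$ is coded by one option in each of $J_0^*,\dots,J_d^*$, namely $a_0,\dots,a_{d-1}$, \emph{stop}. These are the \emph{backward choices}. Every sequence of distinct children of the root, followed by \emph{stop}, codes exactly one preimage. Let $\Psi(T)=\sum_v\ln s(T[v])$, so that $-\Lambda\le\Psi\le0$. Since the subtree of $a_i$ becomes $P_i$ for $i<d$,
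\begin{equation}\label{eq:psi}
\Psi(\varphi_xT)-\Psi(T)=\sum_{i<d}\ln\frac{s(P_i)}{s(J_i)}-\ln s(J_d).
\end{equation}
Successive draws therefore produce the backward choices with probability
\begin{equation}\label{eq:back}
\frac{p(x)}{s(J_d)}\prod_{i<d}\frac{s(P_i)}{s(J_i)}=p(x)\,e^{\Psi(\varphi_xT)-\Psi(T)} .
\end{equation}

The \emph{forward list} reveals the forward choices of requests $1,\dots,t$. The \emph{backward list} reveals $T_t$, and then the backward choices of requests $t,\dots,1$. In both lists the choices of one request appear in the order $i=0,\dots,d$. The past of a list determines whether there is a next choice, and in which tree it is made. Let $\kappa_k$ be the relative entropy of the conditional law of the $k$-th choice, given the past of the list, with respect to a draw. Set $\kappa_k=0$ for $k>N$.

\begin{lemma}\label{le:budget}
In each of the two lists, $\E\sum_k\kappa_k\le2B$.
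\end{lemma}

\begin{proof}
By the chain rule, the forward sum has mean $\Delta$. By the chain rule and (\ref{eq:back}), the backward sum has mean
\[
\E\ln\frac{Q(X\mid T_t)}{e^{\Psi(T_t)-\Psi(T_0)}\prod_jp(x_j)}=\Delta+H(T_t)+\Psi(T_0)-\E\Psi(T_t).
\]
There are $n^{n-1}$ trees on $V$, so this is at most $\Delta+2\Lambda$.
\end{proof}

Let $h(J,x)$ be a function of a tree and one of its nodes. Its \emph{forward mean} $h^{f}(J)$ is its mean when $x$ is produced from $J$ by draws. Its \emph{backward mean} $h^{b}(J^*)$ is its mean when $(J,x)$ is rebuilt from $J^*=\varphi_xJ$ by draws. Finally, the \emph{score} $u$ of a choice is the probability that a draw in the same tree selects an option of mass at most that of the chosen one.

\begin{lemma}\label{le:avg}
(i) If $|h|\le1$, and $h(J,x)$ is determined by $J$ and the first $r$ forward choices, then
\[
\Big|\E\sum_{\rm vis}\big(h(J,x)-h^f(J)\big)\Big|\le2(r\Nb B)^{1/2}.
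\]
The same holds with $h^b(J^*)$ in place of $h^f(J)$ if $h$ is determined by $J^*$ and the first $r$ backward choices.

(ii) For $0<\eta\le1$, let $\Sigma(\eta)$ be the sum of $\ln(1/u)$ over the choices of both lists with $u\le\eta$. Then $\E\Sigma(\eta)\le8\sqrt\eta\,\Nb+8B$.
\end{lemma}

\begin{proof}
(i) Condition on the past of the list before choice $k$. The law of the next $r$ choices, stopped at the end of the current request, has relative entropy at most $\kappa'_k=\E(\kappa_k+\dots+\kappa_{k+r-1}\mid\text{past})$ with respect to draws. By Pinsker's inequality, the conditional mean of the $k$-th term is at most $\one_{k\le N}(2\kappa_k')^{1/2}$ in absolute value. Now $\E\sum_k\kappa'_k\le2rB$, and the Cauchy--Schwarz inequality concludes.

(ii) Under a draw, $\Pr(u\le y)\le y$ for all $y$. So $F=\frac12\ln(1/u)\one_{u\le\eta}$ satisfies $\E e^F\le1+2\sqrt\eta$ under a draw. By the variational inequality for relative entropy, the true conditional mean of $F$ at choice $k$ is at most $\kappa_k+2\sqrt\eta$. Sum over both lists.
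\end{proof}

\subsection{Patterns}

A \emph{pattern} is a rooted tree $\tau$ with $m\ge2$ vertices. An \emph{embedding} $\iota$ of $\tau$ in $J$ is an injection which maps root to root and preserves the parent relation. Define
\[
g_\tau(J)=\sum_\iota\ \prod_{w\ne\text{root}}\frac{s(J[\iota w])}{s(J)} .
\]
This depends only on the isomorphism class of $\tau$.

It is also a probability. Sample $z_2,\dots,z_m$ independently from the nodes of $J$, proportionally to $p$. Let $v_1$ be the root, and let $v_k$ be the first node outside $\{v_1,\dots,v_{k-1}\}$ on the path from the root to $z_k$. This \emph{experiment fails} if some $z_k$ belongs to $\{v_1,\dots,v_{k-1}\}$. Otherwise $v_1,\dots,v_m$ form one of the $(m-1)!$ increasing trees on $\{1,\dots,m\}$, and the probability that they form a given increasing tree $\tau$ is $g_\tau(J)$.

The next identity is the heart of the paper. It says that exchanging the two directions of time acts on patterns by path reversal.

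\begin{lemma}\label{le:dual}
Let $\ell$ be a leaf of the pattern $\tau$, and put
\[
h(J,x)=\sum_{\iota:\ x\in J[\iota\ell]}\ \ \prod_{w\ne\text{\rm root},\,\ell}\frac{s(J[\iota w])}{s(J)} .
\]
Then $0\le h\le1$, and $h$ is determined by $J$ and the first $m$ forward choices, as well as by $J^*$ and the first $m$ backward choices. Moreover
\[
h^f=g_\tau\qquad\text{and}\qquad h^b=g_{\varphi_\ell\tau}.
\]
\end{lemma}

\begin{proof}
An embedding of $\tau$ without $\ell$ has at most one extension with $x\in J[\iota\ell]$, so $h\le1$. The forward assertions are immediate.

Let $w_0,\dots,w_k=\ell$ be the path to $\ell$ in $\tau$, and $\tau_0,\dots,\tau_{k-1}$ its pieces. Use the notation $a_i,J_i,P_i$ for the path to $x$ in $J$. An embedding contributes to $h$ if and only if $d\ge k$ and $\iota w_i=a_i$ for all $i\le k$. It then consists of arbitrary embeddings of $\tau_i$ in $P_i$, for $i<k$. Put $e_i(P)=\sum_\iota\prod_{w\ne w_i}s(P[\iota w])$, summed over the embeddings of $\tau_i$ in $P$. Then
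\[
h(J,x)=\one_{d\ge k}\;s(J)^{2-m}\prod_{i=1}^{k-1}s(J_i)\prod_{i=0}^{k-1}e_i(P_i).
\]
As $s(J_i)=s(J^*)-s(P_0)-\dots-s(P_{i-1})$, this is determined by $J^*$ and the first $k$ backward choices. Draws produce given choices $a_0,\dots,a_{k-1}$ with probability $\prod_{i<k}s(P_i)/s(J_i)$. The factors $s(J_i)$ with $i\ge1$ cancel, and
\[
h^b(J^*)=s(J^*)^{1-m}\sum_{a_0,\dots,a_{k-1}}\ \prod_{i<k}s(J^*[a_i])\,e_i(J^*[a_i]),
\]
where the sum is over sequences of distinct children of the root. This is $g_{\varphi_\ell\tau}(J^*)$, because $\varphi_\ell\tau$ is a root with the subtrees $\tau_0,\dots,\tau_{k-1}$.
\end{proof}

The following potential will replace stationarity.

\begin{lemma}\label{le:pot}
For every pattern $\tau$ with $m$ vertices there is a function $G$ on trees such that $G(J)$ lies between $0$ and the number of children of the root, $|G(J)-G(J-c)|\le m$ for every such child $c$, and
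\begin{equation}\label{eq:G}
\sum_c\frac{s(J[c])}{s(J)}\big(G(J)-G(J-c)\big)=g_\tau(J).
\end{equation}
\end{lemma}

\begin{proof}
Number $\tau$ as an increasing tree. Let $\hat g(J)$ be the probability that the experiment yields $\tau$, given that $z_2$ is not the root, and let $r_c=s(J[c])/\sum_{c'}s(J[c'])$. Put $\hat g=G=0$ on one-node trees, and otherwise
\[
G(J)=\hat g(J)+\sum_cr_c\,G(J-c).
\]
This gives (\ref{eq:G}) and the range of $G$. For a child $a$, the definitions of $G(J)$ and $G(J-a)$ give
\[
G(J)-G(J-a)=\hat g(J)-(1-r_a)\hat g(J-a)+\sum_{c\ne a}r_c\big(G(J-c)-G(J-c-a)\big).
\]
In the conditioned experiment, some sample falls in $J[a]$ with probability at most $(m-1)r_a$. Given that none does, we have the conditioned experiment in $J-a$. Hence $|\hat g(J)-(1-r_a)\hat g(J-a)|\le mr_a$, a bound which is trivial when $r_a=1$. By induction on the number of children, $|G(J)-G(J-a)|\le mr_a+m(1-r_a)=m$.
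\end{proof}

\begin{lemma}\label{le:conn}
Join $\tau$ to $\varphi_\ell\tau$ for every leaf $\ell$ of $\tau$. The resulting undirected graph on isomorphism classes of patterns with $m$ vertices is connected.
\end{lemma}

\begin{proof}
This is trivial for $m=2$. Let $\tau+w$ denote $\tau$ with a new leaf below $w$. If $w\ne\ell$, then $\varphi_\ell(\tau+w)=(\varphi_\ell\tau)+w$. If $w=\ell$, the reversal of $\tau+w$ at the new leaf is isomorphic to $(\varphi_\ell\tau)+w$. So edges lift, from either end, from size $m-1$ to size $m$.

By induction, every pattern is therefore connected to a star on $m-1$ vertices with one leaf added. This is either the star $S$ on $m$ vertices, or a tree $S'$ with one leaf at depth two. Reversing $S'$ at that leaf gives the same class as reversing $S$ at two of its leaves in succession.
\end{proof}

\section{Expected cost of path reversal for dependent requests}

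\begin{proposition}\label{pr:unif}
For every fixed continuous function $f$ on $[0,1]$,
\[
\E\sum_{\rm vis}f(\rho)\;\approx\;\Nb\int_0^1f(y)\,dy .
\]
\end{proposition}

\begin{proof}
Put $q(\tau)=\E\sum_{\rm vis}g_\tau(J)$ and $q^*(\tau)=\E\sum_{\rm vis}g_\tau(J^*)$. Lemmas \ref{le:avg} and \ref{le:dual} give $q(\tau)\approx q^*(\varphi_\ell\tau)$.

We next show that $q^*(\tau)\approx q(\tau)$. With $G$ from Lemma~\ref{le:pot}, let $\Phi(T)=\sum_vG(T[v])\in[0,n]$. A reversal changes the subtree of $x$ from $J_d^*$ to $J_0^*$, so
\[
\Phi(\varphi_xT)-\Phi(T)=\sum_{i<d}\big(G(J_i^*)-G(J_i^*-a_i)\big)-\sum_{i<d}\big(G(J_i)-G(J_i-a_{i+1})\big).
\]
Extend both summands by zero to the last visit. Each is bounded by $m$ and depends on one choice. By (\ref{eq:G}), the first has backward mean $g_\tau(J_i^*)$ and the second has forward mean $g_\tau(J_i)$. Summing over the requests and applying Lemma~\ref{le:avg} gives $q^*(\tau)\approx q(\tau)$.

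Thus $q(\tau)\approx q(\varphi_\ell\tau)$. By Lemma~\ref{le:conn}, $q(\tau)\approx q(\tau')$ for any two patterns with $m$ vertices.

The experiment can fail only if a sample has depth less than $m$. Its failure probability is thus at most $m\,h^f(J)$, where $h(J,x)$ indicates that $x$ has depth less than $m$ in $J$. Since $\sum_{\rm vis}h\le mt$, Lemma~\ref{le:avg} shows that the expected sum of the failure probabilities is negligible. Summing over increasing trees, we obtain
\[
q(\tau)\approx\Nb/(m-1)!\,.
\]

Now take $m=k+2$ with $k\ge1$. The forward mean of $\rho^k$ is $\sum_c(s(J[c])/s(J))^{k+1}$, the probability that all $k+1$ samples lie in the subtree of one child of the root. Barring failure, this means that the root of the resulting increasing tree has one child, and there are $(m-2)!$ such trees. Therefore $\E\sum_{\rm vis}\rho^k\approx\Nb/(k+1)$. This proves the proposition for polynomials. Replacing $f$ by a polynomial within uniform distance $\varepsilon$ changes each side by at most $\varepsilon\Nb$.
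\end{proof}

\begin{theorem}\label{th:entropy}
For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, for all $n\ge2$ and $t\ge1$, every positive distribution $p$, every initial tree and every law $Q$ of the request sequence,
\[
\E\big(C-(1+\varepsilon)L\big)_+\;\le\;c_\varepsilon\,(\Delta+t+\Lambda).
\]
\end{theorem}

\begin{proof}
Take $f(y)=\min(a,\ln(1/y))$, whose integral is $1-e^{-a}$. The ratios of the proper visits of one request have product $s(J_d)\ge p(x)$. Hence $\sum_{\rm vis}f(\rho)\le L+at$. With $a$ large, Proposition~\ref{pr:unif} gives $\E C\le\Nb\le(1+\varepsilon)\E L+c_\varepsilon B$.

For the positive part, apply this to the law $Q$ conditioned on the event $F=\{C>(1+\varepsilon)L\}$, if $Q(F)>0$. The relative entropy $\Delta_F$ of the conditioned law satisfies $Q(F)\Delta_F\le\Delta+\ln2$. Multiply by $Q(F)$ and double $c_\varepsilon$.
\end{proof}

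\begin{remark}
Let $X$ be a rearrangement of $t$ independent draws from $p$. The rearrangement may depend on all the draws, but is taken from a fixed set of at most $K^t$ permutations. Then $\E L=tH(p)$ and $\Delta\le t\ln K$. For $t\ge\Lambda$, the mean cost per request is thus at most $(1+\varepsilon)H(p)+O_\varepsilon(\ln2K)$.
\end{remark}

From now on $p$ is uniform, so that $L=t\ln n$ and $\Lambda=n\ln n$. Since $\Delta\le t\ln n$, we always have
\begin{equation}\label{eq:crude}
\Nb=O\big((t+n)\ln n\big).
\end{equation}

\begin{corollary}\label{co:count}
For every $\varepsilon>0$ there is $\alpha>0$ such that, if $\ln n\ge1/\alpha$ and $t\ge n/\alpha$, then from any initial tree at most $n^{(1-\alpha)t}$ of the $n^t$ request sequences cost more than $(1+\varepsilon)t\ln n$.
\end{corollary}

\begin{proof}
Let $Q$ be uniform on these sequences, whose number is then $n^te^{-\Delta}$. Theorem~\ref{th:entropy} gives $(\varepsilon/2)t\ln n\le c_{\varepsilon/2}(\Delta+t+n\ln n)$. With $\alpha=\varepsilon/(6c_{\varepsilon/2})$, it follows that $\Delta\ge\alpha t\ln n$.
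\end{proof}

Cheap sequences are far more numerous than expensive ones.

\begin{proposition}\label{pr:cheap}
If $T_0$ is a star and $n+1$ divides $t$, at least $((n-1)!)^{t/(n+1)}=n^te^{-(1+o(1))t}$ sequences cost less than $3t$, where $o(1)$ refers to $n\to\infty$.
\end{proposition}

\begin{proof}
Request the $n-1$ leaves in any order, at a cost of at most $2$ each, and then the former centre, at cost $1$. The tree is now a path. Request its deepest node, at cost $n-1$. The tree is again a star, and we repeat.
\end{proof}

\section{Average message complexity of $\alg$ under concurrent requests}

\subsection{The model and the upper bound}

We use the correctness theorem of \cite{nta}: if messages are delivered and critical sections end in finite time, then at most one node is in the \emph{CS} at any time and every request is served. Number the requests in their order of entry into the \emph{CS}, and let $x_j$ be the issuer of request $j$. The following fact, which we regard as folklore, is proved in the Appendix.

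\begin{lemma}\label{le:serial}
In every complete execution, the message of request $j$ follows the path from $x_j$ to the root of $T_{j-1}$. Hence the total number $M$ of messages satisfies $C\le M\le C+t$.
\end{lemma}

An adversary chooses $T_0$. Knowing the whole past, it decides when messages are delivered, when critical sections end, and when a new request is issued. The issuer is then drawn uniformly among the idle nodes. Exactly $t$ requests are issued, and all are served. The \emph{contention} is at most $K$ if the busy interval of each request always meets at most $K$ such intervals, its own included.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $n\ge2$, all $t,K\ge1$ and every adversary with contention at most $K$,
\[
\E\,|M-t\ln n|\;\le\;\varepsilon\,t\ln n+c_\varepsilon\,(t\ln2K+n\ln n).
\]
In particular, if $n\to\infty$, $K=n^{o(1)}$ and $t/n\to\infty$, then $M/(t\ln n)\to1$ in mean and in probability.
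\end{theorem}

The proof occupies this section. By increasing $K$ we may assume $K\ge100$. If $K>n^{1/3}$, the theorem follows from (\ref{eq:crude}). So let $100\le K\le n^{1/3}$, and put $B_K=t\ln K+n\ln n$. Constants in $O(\cdot)$ are absolute.

Given the past, a node is the next issuer with probability at most $1/(n-K)\le2/n$. So the sequence of issuers, in order of issue, has entropy at least $t\ln(n/2)$. The next request to be served is always among the $K$ earliest unserved ones, so there are at most $K^t$ orders of service. Hence $\Delta\le t\ln2K$ and $B=O(B_K)$, and Theorem~\ref{th:entropy} gives the required bound for $\E(M-t\ln n)_+$. As $|y|=2y_+-y$, it remains to prove that
\begin{equation}\label{eq:goal}
t\ln n\le(1+\varepsilon)\Nb+c_\varepsilon B_K .
\end{equation}
For this we must exclude the alternation of stars and paths seen in Proposition~\ref{pr:cheap}, at every scale of mass.

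\subsection{Lifetimes of subtrees}

\emph{Moment} $b$ is the instant at which request $b$ enters the \emph{CS}, and moment $0$ is the start. At moment $b$ the tree $T_b$ is known, and we call it the \emph{current} tree until moment $b+1$. A request is \emph{waiting} from its issue until its entry.

For a pair $(b,c)$ with $c\in V$, let $\mu=s(T_b[c])$ be its mass. Its \emph{lifetime} $A$ is $j-b$, where $j>b$ is the next request to visit $c$, and $A=\infty$ if there is none. Until that visit the subtree of $c$ does not change, so $j$ is the first request after $b$ from a node of $T_b[c]$. We use two families of pairs.
\begin{itemize}
\item $(b,c)$ is a \emph{fragment} if $b=0$ or request $b$ visits $c$. There are $N+n$ fragments.
\item $(b,c)$ is a \emph{branch} if $b\ge1$ and $c$ is a child of the root of $T_b$.
\end{itemize}
Let $Z_j$ be the number of nodes of $T_{j-1}[x_j]$.

\begin{lemma}\label{le:life}
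Let $z\ge1$ and $0<\eta\le1$.

(i) The expected number of fragments with $A<\infty$ and $\mu(A-2K)>z$ is at most $e^{1-z}(\Nb+n)$.

(ii) $\E\sum_j\sqrt{Z_j}\,\one_{Z_j\ge z}\le2\Nb/\sqrt z+O(B_K)$.

(iii) The expected number of branches with $\mu\le K^{-6}$ and $\mu A\le\eta$ is $O\big(\sqrt\eta\,(\Nb+n)\big)$.
\end{lemma}

\begin{proof}
(i) For a fragment $(b,c)$, set $\Gamma=0$ if a node of $T_b[c]$ is waiting at moment $b$. Otherwise let $\Gamma$ count the requests issued after moment $b$, up to and including the first from $T_b[c]$, or all of them if there is no such request. In this second case, either $T_b[c]$ is the whole tree or all its nodes are idle. So, given the past at moment $b$, $\Pr(\Gamma>k)\le(1-\mu)^k$ for every integer $k\ge0$. In particular $\E\Gamma\le1/\mu$.

Suppose $A<\infty$. Each of the requests $b+1,\dots,b+A$ was waiting at moment $b$, or is counted by $\Gamma$, or was issued during the wait of the first request from $T_b[c]$. Thus $A\le\Gamma+2K$, which proves (i). Likewise, whether or not $A$ is finite,
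\begin{equation}\label{eq:issues}
\text{at most $\Gamma+K$ requests are issued between moments $b$ and $b+A$.}
\end{equation}

(ii) The subtree of a node and its set of children can grow only when that node is served. So $Z_j$ is at most the size of the subtree of $x_j$ in the tree which was current when request $j$ was issued. Each subtree of the current tree is that of a fragment whose lifetime has not ended. By (\ref{eq:issues}), a fragment with $n\mu\ge z$ contributes in expectation at most
\[
\frac2n\sqrt{n\mu}\,\Big(\frac1\mu+K\Big)\le\frac2{\sqrt z}+2n^{-1/6}.
\]
Sum over the fragments, and note that $n^{-1/6}\Nb=O(B_K)$ by (\ref{eq:crude}).

(iii) An issuer has on average at most $2$ children in the current tree. By the same monotonicity, the expected number of branches is at most $\E C+2t\le2\Nb$. As $A\ge1$, the branches to be counted have
\[
\mu\le\gamma:=\min(\eta,K^{-6})\le\sqrt\eta\,K^{-3}.
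\]

Suppose first that no node of $T_b[c]$ is waiting at moment $b$. If $A\le\eta/\mu$, then one of the next $\eta/\mu+K$ requests issued comes from $T_b[c]$. This has probability at most $2\eta+2K\gamma=O(\sqrt\eta)$, as required.

It remains to count the branches of mass at most $\gamma$ which contain a waiting node. Let $\omega(v)$ be the number of ancestors and children of $v$ in the current tree $T$. Its average over $V$ is $\bar\omega\le1+\sum_vs(T[v])$. Let $W$ be the sum of $\bar\omega$ over the $t$ instants of issue. By (\ref{eq:issues}), $\E W=O(K(\Nb+n))$. The sum, over all requests, of the value of $\omega$ at the issuer at the time of issue has mean at most $2\E W$. While a request waits, this value grows by at most $K$, since a reversal increases depths by at most one.

Fix a request $r$ by its position in the order of issue. Let $y$ be its issuer and $T_i$ the tree then current. Let $\mathcal O$ consist of the other nodes then waiting and of the next $K$ issuers, padded with independent uniform nodes if the requests run out. Let $U$ be the set of all ancestors and children in $T_i$ of nodes of $\mathcal O$. Assigning every node to its lowest ancestor in $U$ partitions $V$ into $|U|$ \emph{blocks}.

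Reversals at nodes of $U$ keep $U$ closed under ancestors and change no parent outside $U$, so they preserve the blocks. If $r$ is waiting at moment $b$, then $x_{i+1},\dots,x_b\in\mathcal O$, and every child of $x_b$ in $T_b$ lies in $U$. Hence a branch $(b,c)$ which contains $y$ contains the whole block of $y$.

Given the past, the joint law of $y$ and the next $K$ issuers has density at most $(1-K/n)^{-K-1}\le2$ with respect to independent uniform nodes. For independent uniform nodes, $y$ is independent of $U$, and its block has mass at most $\gamma$ with probability at most $\gamma\,\E|U|$. The true conditional probability is therefore at most
\[
2\gamma\Big(K\bar\omega+\sum_{v\text{ already waiting}}\omega(v)\Big).
\]
Each request waits through at most $K$ issues. The expected sum of these bounds over $r$ is thus at most $2\gamma(3K\,\E W+K^2t)=O(\gamma K^2(\Nb+n))$. Finally, a request lies in at most $K$ branches while it waits, and $\gamma K^3\le\sqrt\eta$.
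\end{proof}

\subsection{Crowded levels}

For a proper visit put $R=s(J)/s(P)=1/(1-\rho)$. Let $\theta\le1$ be a power of two. The \emph{level} of scale $\theta$ of a request is the set of its proper visits with $\theta/2<s(J)\le\theta$. These visits are consecutive on the path, and their number $D$ is the \emph{size} of the level. Let $\Omega(D_0)$ be the sum of $D\ln D$ over all levels of size $D\ge D_0$. Below, $o(1)$ denotes a function of the threshold alone, tending to zero as the threshold grows.

\begin{lemma}\label{le:crowd}
For large $D_0$, $\ \E\Omega(D_0)\le o(1)\Nb+O(B_K)$.
\end{lemma}

\begin{proof}
Consider a level of request $j$, of scale $\theta$ and size $D\ge D_0$, with nodes $y_1,\dots,y_D$ from top to bottom. Let $b_i$ be the last request before $j$ to visit $y_i$, with $b_i=0$ if there is none. If $b_{i+1}\ge1$, that request gave $y_{i+1}$ its present parent, so it was issued by $y_i$. Consequently $b_1\ge\dots\ge b_D$, and the nonzero values among $b_2,\dots,b_D$ are distinct. The pieces of the level are disjoint, so at most $\sqrt D$ of them have mass above $\theta/\sqrt D$. We dispose of the levels in four successive classes.

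\smallskip
\emph{1. At least half of the $b_i$ are zero.} Each node has only one first visit, so these levels contribute at most $2n\ln n$.

\smallskip
\emph{2. The fragment $(b_D,y_D)$ has $z:=\mu(A-2K)>D^{1/8}$.} Then $D\ln D\le z^9$. A fragment serves in this way for at most one level, so by Lemma~\ref{le:life}(i) these levels contribute $o(1)(\Nb+n)$ in mean. All remaining levels satisfy
\begin{equation}\label{eq:age}
j-b_D\le2K+2D^{1/8}/\theta .
\end{equation}

\emph{3. The scale satisfies $\theta>K^{-10}$.} Distinctness and (\ref{eq:age}) give $D/2-1\le4K^{10}D^{1/8}$, whence $D\le K^{12}$. At least half of the visits of the level have $R\ge\sqrt D/2\ge D^{1/4}$. So $D\ln D$ is at most $8$ times the sum of $\min(\ln R,3\ln K)$ over the level.

Fix a node and a maximal period in which it is not served; there are at most $t+n$ such periods in all. Each visit in the period divides the mass of its subtree by $R$. Consider those visits made while this mass exceeds $K^{-10}/2$. Leaving out the last, their values $\ln R$ add up to at most $\ln(2K^{10})$, and the last contributes at most $3\ln K$. This class therefore contributes $O((t+n)\ln K)=O(B_K)$.

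\smallskip
\emph{4. The scale satisfies $\theta\le K^{-10}$.} Now (\ref{eq:age}) gives $j-b_D\le4D^{1/8}/\theta$. Call $i<D$ \emph{good} if $b_{i+1}\ge1$, the pieces of $y_i$ and $y_{i+1}$ have mass at most $\theta/\sqrt D$, and
\[
b_i-b_{i+1}\le4D^{-3/8}/\theta .
\]
At least $D/2-1-3\sqrt D\ge D/4$ indices are good. It suffices to account for a charge $\ln D$ per good index.

Let $i$ be good, and write $y=y_i$, $c=y_{i+1}$, $b=b_{i+1}$. Then $y$ is the root of $T_b$, and $T_b[c]=T_{j-1}[c]$ has mass in $(\theta/2,\theta]$. Call another child of $y$ in $T_b$ \emph{early} if one of the requests $b+1,\dots,j-1$ visits it, and \emph{late} otherwise. The first such request also visits $y$, so the branch of an early child has lifetime at most $b_i-b\le4D^{-3/8}/\theta$. The subtrees of the late children, together with $y$, lie in the piece of $y$ at request $j$. Their total mass is thus at most $\theta/\sqrt D$.

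Consider the visit of request $b$ to $c$, with its trees $J$ and $J^*$. The options of $J^*$ are $c$, which is the backward choice, \emph{stop}, and some other children of $y$ in $T_b$. There are three cases.
\begin{itemize}
\item[(a)] \emph{No option of $J^*$ is early.} The mass of the forward choice in $J$ equals the total mass of the options of $J^*$ other than $c$, so it is at most $\theta/\sqrt D$. The other options of $J$ are those of $T_{j-1}[c]$. Since $i$ is good, one of them has mass at least $\theta/2-\theta/\sqrt D>\theta/\sqrt D$, and the rest total at most $\theta/\sqrt D$. The forward choice has score at most $4/\sqrt D$.
\item[(b)] \emph{Some option of $J^*$ is early, and all early children have subtrees of mass above $\theta D^{1/8}$.} Then $s(J^*)>\theta D^{1/8}$. The options no heavier than $c$ are among $c$, \emph{stop} and the late children, and so total at most $2\theta$. The backward choice has score at most $2D^{-1/8}$.
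\item[(c)] \emph{Some early child has a subtree of mass $\mu\le\theta D^{1/8}$.} Its branch has $\xi:=\mu A\le4D^{-1/4}$. Also $\mu^3\le(\theta D^{1/8})^2\cdot4D^{-1/4}=4\theta^2$, so $\mu\le K^{-6}$.
\end{itemize}
In cases (a) and (b) we charge the choice in question, whose score is at most $D^{-1/10}$. The pair $(b,c)$ determines $j$ and $i$, so these charges total at most $10\,\Sigma(D_0^{-1/10})$. Lemma~\ref{le:avg}(ii) bounds their mean.

In case (c) we charge the branch of the early child. Any index which charges this branch has
\[
D\le(4/\xi)^4\qquad\text{and}\qquad\mu(\xi/4)^{1/2}\le\theta\le4\mu/\xi .
\]
Two such indices have different scales. Indeed, they correspond to children $c,c'$ of the root of $T_b$, next visited by requests $j<j'$, say. Then $c'$ is late with respect to $c$, so its subtree has mass at most $\theta/\sqrt D<\theta/2$. The branch therefore receives a total charge $O(\ln^2(1/\xi))$. Summing over dyadic ranges of $\xi\le4D_0^{-1/4}$ with Lemma~\ref{le:life}(iii) gives $o(1)(\Nb+n)$.
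\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{le:thin}
For large $R_0$, the sum of $\ln R$ over the proper visits with $R\ge R_0$ has mean at most $o(1)\Nb+O(B_K)$.
\end{lemma}

\begin{proof}
The visits whose backward score is at most $R^{-1/10}$ contribute at most $10\,\Sigma(R_0^{-1/10})$. Those whose level has size at least $R^{1/10}$ contribute at most $10\,\Omega(R_0^{1/10})$.

Take any other visit with $R\ge R_0$, say visit $i$ of request $j$, and put $S=s(J_i)$ and $S'=SR^{-1/10}/2$. The options of $J_i^*$ of mass at most $S/R$ total more than $2S'$. We assign a \emph{target} to the visit.

If $s(J_d)>S'$, the target is the subtree $J_d$. Since $S/R\ge1/n$, its size is $Z_j>R^{9/10}/2\ge R^{4/5}$.

Otherwise let $k$ be the first index with $s(J_k)\le S'$. The options of $J_k^*$ total at most $S'$. So the pieces of mass at most $S/R$ among $P_i,\dots,P_{k-1}$ total more than $S'$, and $k-i\ge R^{9/10}/2$. The visits $i,\dots,k-1$ lie in $O(\ln R)$ levels. One of these has size at least $R^{4/5}$, and it is the target.

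In both cases the target has size $D\ge R^{4/5}$, and its mass or scale lies between $S/R$ and $2S$. The visits assigned to one target thus lie in $O(\ln D)$ levels of the same request. Each of these levels has fewer than $D^{1/8}$ visits, and each assigned visit has $\ln R\le\frac54\ln D$. For large $R_0$ they contribute at most $\sqrt D$ together. The visits with a target therefore contribute at most
\[
\Omega(R_0^{4/5})+\sum_j\sqrt{Z_j}\,\one_{Z_j\ge R_0^{4/5}} .
\]
Apply Lemmas \ref{le:avg}(ii), \ref{le:life}(ii) and \ref{le:crowd}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
Summing (\ref{eq:psi}) over the requests gives
\[
t\ln n\le\sum_{\text{proper visits}}\ln R+\sum_j\ln Z_j+n\ln n .
\]
The function $f(y)=\min(\ln R_0,-\ln(1-y))$ is continuous on $[0,1]$, and its integral is less than $1$. The first sum is at most $\sum_{\rm vis}f(\rho)$ plus the sum in Lemma~\ref{le:thin}. The second is at most $t\ln R_0+\sum_j\sqrt{Z_j}\,\one_{Z_j\ge R_0}$. Choose $R_0$ large in terms of $\varepsilon$, and take expectations. Proposition~\ref{pr:unif} and Lemmas \ref{le:life}(ii) and \ref{le:thin} give (\ref{eq:goal}).
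\end{proof}

\begin{remark}
Neither the bound on $K$ nor the condition on $t$ can be dropped. For $K=n$, start from a path and let all nodes issue a request before any message is delivered. Each message stops at the parent of its issuer and the tree is again a path, so repeating this uses at most two messages per request. As for $t$, start from a star with $K=1$. With probability bounded below, the centre is not among the first $n$ requests. As long as it is not served, the requests of fresh leaves have constant amortized cost, since each puts the centre at depth one and any other request increases that depth by at most one. A constant fraction of the first $n$ requests are then cheap.
\end{remark}

\section{Message complexity of $\alg$ under Poisson arrivals}

We turn to the arrival model of \cite[Section 4]{la}. Each idle node issues a request at rate $\lambda$, until $t$ requests have been issued. Messages take time at most $\delta$, and critical sections at most $\sigma$. Within these limits, an adversary who knows the past chooses the durations. Let $\beta=n\lambda(\sigma+\delta)$ be the \emph{offered load}. No bound on contention is assumed, and $\beta$ may exceed $1$.

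\begin{theorem}\label{th:poisson}
For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for $t\ge n\ge2$ and every initial tree,
\[
\E M\le(1+\varepsilon)\,t\ln n+c_\varepsilon\big(t\ln(2+\beta\ln n)+n\ln n\big).
\]
In particular $\E M\le(1+o(1))\,t\ln n$ if $n\to\infty$, $\beta\le n^{o(1)}$ and $t/n\to\infty$.
\end{theorem}

\begin{proof}
Let $Y$ list the issuers in order of issue, and let $\Pi$ be the permutation giving the order of service. Then $\Delta\le t\ln n-H(Y)+H(\Pi)$. By Theorem~\ref{th:entropy}, it suffices to show that this is $O(t\ln(2+\beta\ln n))$. Note that $\Nb=O(t\ln n)$ by (\ref{eq:crude}).

Let $I_j$ be the number of idle nodes just before the $j$-th issue, so that $H(Y)\ge\E\sum_j\ln I_j$. Let $\Theta$ be the time of the last issue. Issues occur at rate $\lambda$ times the number of idle nodes, so $\E\sum_j1/I_j\le\lambda\,\E\Theta$. Before $\Theta$, the time during which all nodes are idle has mean at most $t/(n\lambda)$. At other times a message is in transit or the \emph{CS} is occupied, since $\alg$ has no deadlock. These times total at most $(\sigma+\delta)N$. Hence $\E\sum_jn/I_j\le t+\beta\Nb$, and Jensen's inequality gives
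\[
t\ln n-H(Y)\le t\ln(1+\beta\Nb/t).
\]

A request is \emph{travelling} from its issue until its message stops; one which sends no message stops at once. By Lemma~\ref{le:serial} and its proof, request $j$ stops at the issuer of request $j-1$, after that request has been issued. We then \emph{link} it to this predecessor, using a dummy request $0$ for the initial root. If $k$ requests are travelling just before a stop, exactly $k+1$ of the requests issued so far, including the dummy, have no successor linked to them. Thus $\Pi$ is determined by the interleaving of issues and stops, for which there are at most $4^t$ possibilities, and by one of at most $k(k+1)$ links at each stop.

The values of $k$ just before the stops are a rearrangement of its values just after the issues. Issues occur at rate at most $n\lambda$, and the integral of $k$ over time is at most $\delta C$. So the sum of these values has mean at most $t+\beta\Nb$. By Jensen's inequality again,
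\[
H(\Pi)\le t\ln4+2t\ln(2+\beta\Nb/t).\qedhere
\]
\end{proof}

\section{Conclusion and open problems}

The leading term $\ln n$ of the classical formula $H_{n-1}$ requires neither sequential execution nor stationarity. With uniform requesters, contention $n^{o(1)}$ and $t/n\to\infty$, no choice of initial tree or of delays can raise it or lower it. The upper bound rests on entropy alone, and so extends to other distributions and other forms of dependence.

Three questions remain. First, we have not proved the matching lower bound in the Poisson model, where a single long path may overlap many requests and Lemma~\ref{le:life} does not apply. Second, Theorem~\ref{th:poisson} gives nothing beyond $O(\ln n)$ per request when $\beta$ is a power of $n$, as it is in \cite{la} when $\lambda\sigma$ is held fixed. Third, our constants $c_\varepsilon$ grow quickly as $\varepsilon\to0$, and the true order of the second term as a function of $K$ is unknown.

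\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:serial}]
A request \emph{touches} its issuer when it is issued, and touches each node which receives its message. Each touch reads and overwrites $\mathit{Last}$. Identify requests with their numbers in the order of service, and write $r\to r'$ if, at some node, a touch by $r$ is directly followed by a touch by $r'$. We claim that $r\to r'$ implies $r<r'$.

This is clear if $r'$ reads \emph{nil}. The earlier touch was then the issue of $r$, and $r'$ obtains the token from that node after the critical section of $r$.

Suppose the claim fails, and take a pair $r\to r'$ with $r\ge r'$ and $r'$ minimal. Among the touches of $r'$ which give such a pair, take the last. There $r'$ reads the name $y$ of the issuer of $r$. So its next touch is at $y$, later than the issue of $r$. The touches at $y$ from that issue onwards form a chain $r=r_0\to\dots\to r_k\to r'$, and $r_k<r'$ by our choice of touch. Hence $r_i\ge r'>r_{i+1}$ for some $i$. The pair $r_i\to r_{i+1}$ contradicts the minimality of $r'$.

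Thus every node is touched in the order of service. By induction on $j$, request $j$ reads at each node it touches the parent of that node in $T_{j-1}$, or \emph{nil} at the root, and writes its parent in $T_j$. Each request causes at most one token message in addition.
\end{proof}

\end{document}
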